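# Accelerated Multiplicative Updates for Non-Negative Regression With Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Non-negative matrix factorization (NMF) is usually computed by solving non-negative regression problems for one factor at a time. Multiplicative updates for these problems are slow, and standard accelerated methods depend on the conditioning of the matrix and on the global smoothness of the loss. In this paper, we show that one method accelerates all convex losses without either dependence. Let $F(h)$ be a sum of arbitrary convex functions of the entries of $Ah$, where $A$ is non-negative. Our anchored multiplicative update (AMU) uses $O(L^6/\delta)$ products with $A$ and $A^T$ and returns $h$ with
$$F(h)\le \tfrac12F((1+\delta)u)+\tfrac12F((1-\delta)u)+\zeta$$
for every $u$ in a given box $[\epsilon,U]^r$. Here $L$ is logarithmic in $U/\epsilon$, in $1/\zeta$, and in a Lipschitz bound for the objective. The error is thus governed by a single ray through the solution. Up to logarithmic factors, $t$ products give error $t^{-2}$ for the $L_2/L_1$ loss with structured normalization and for every $\beta$-divergence with $1\le\beta\le2$. For the non-smooth $L_1$ loss with $m$ independent observations of bounded density and bounded fitted values, the expected error per observation is of order $t^{-2}+r/(mt)$, again up to logarithms. For every convex loss with a positive minimizer, we prove that the scale $\delta\approx1/t$ is unavoidable for methods built from matrix products and entrywise operations. The results assume exact arithmetic and concern the convex subproblems of NMF.

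**INDEX TERMS** Non-negative matrix factorization, multiplicative update, acceleration, robust loss, width-independent algorithms.

## I. INTRODUCTION

Non-negative matrix factorization (NMF) approximates a data matrix $V\ge0$ by a product $WH$ of non-negative factors. Most solvers fix one factor and update the other. Each column of $H$, or row of $W$, then solves
$$\min_{h\ge0}\;F(h)=\sum_{i=1}^m\phi_i\big((Ah)_i\big),\qquad A\in\mathbb R_+^{m\times r}.\tag{1}$$

The model determines the losses $\phi_i$. Common choices are the squared and Kullback-Leibler losses [2], the $\beta$-divergences [3], the $L_1$ loss [4], and the $L_2/L_1$ loss $\rho(x)=\sqrt{1+x^2}-1$ [5]. Wang *et al.* [1] combined $\rho$ with a quadratic penalty on the labeled examples to obtain robust semi-supervised NMF (RSS-NMF). Their subproblems contain rows of very different kinds. A row is nearly quadratic for an inlier and nearly linear for an outlier, and the outliers are not known in advance.

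The multiplicative update rule (MUR) for such problems needs only products with $A$ and $A^T$, but it is slow. Wang *et al.* therefore added a Newton line search, obtaining a fast gradient descent (FGD), and observed a speed-up in experiments. This raises a general question. How many products does (1) require, and which property of the losses determines that number?

In this paper, we answer the question in terms of the *radial average*
$$F_\delta(u)=\tfrac12F((1+\delta)u)+\tfrac12F((1-\delta)u).\tag{2}$$
For arbitrary convex losses, the anchored multiplicative update (AMU) finds $h$ with $F(h)\le F_\delta(u)+\zeta$ for every $u\in[\epsilon,U]^r$, using $\widetilde O(1/\delta)$ products (Theorem 1). The hidden factors are polylogarithmic in $U/\epsilon$, $1/\zeta$ and a Lipschitz bound.

Stopping after $t$ products therefore costs no more than multiplying the optimal fit by $1\pm\widetilde O(1/t)$ with a random sign. If $F$ is twice differentiable along this short segment, then
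$$F_\delta(u)-F(u)\le\frac{\delta^2}{2}\sup_{|\alpha-1|\le\delta}\frac{d^2}{d\alpha^2}F(\alpha u).\tag{3}$$
The rate is then $\widetilde O(t^{-2})$, however non-smooth or ill-conditioned $F$ is elsewhere. Outliers on the linear part of a robust loss contribute almost nothing to (3).

We also prove two converse results. For every convex loss with a positive minimizer, a method built from $t$ products and entrywise operations cannot in general beat the radial average at a scale of order $1/t$ (Theorem 2). Moreover, MUR and FGD without its safeguarding constants can have error $\Omega(1/t)$ on instances where AMU has error $\widetilde O(t^{-2})$ (Theorem 3).

The main difficulty is that the right preconditioner depends on the curvature at the unknown solution. It has to be changed during the run, and in an accelerated method every increase has a cost. We give each row an *anchor* and evaluate its slope at twice its displacement from the anchor. This acts like stick-slip friction: whenever the anchor moves, it releases energy that pays for the new preconditioner. Rows that move far in one step are handled by a monotone inner loop.

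The results are theoretical. The constants are large, and we report no experiments. We make no claim about the global minimum of the joint non-convex problem in $(W,H)$.

Section II discusses earlier work. Section III presents AMU and proves its convergence. Section IV derives rates for particular models and states the converse results. Section V concludes.

## II. RELATED WORKS

### A. MULTIPLICATIVE UPDATES FOR NMF

Lee and Seung [2] proved that MUR decreases the objective, and Févotte and Idier [3] treated the $\beta$-divergences. Lin [6] added safeguards under which limit points are stationary, and the analysis in [1] is of this type. Gillis and Glineur [7] reduced the practical cost by repeating the cheap part of each update. These works do not give an accelerated rate for (1).

### B. ACCELERATED FIRST-ORDER METHODS

Nesterov's method, applied to NMF in [8], has an error bound of order $\|A\|_2^2\|u\|_2^2\sup\phi_i''/t^2$. Smoothing [9] gives rate $1/t$ for non-smooth losses, and universal gradient methods [10] adapt to global Hölder smoothness. These bounds depend polynomially on constants of the matrix.

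Bregman methods [11] attain rate $1/t$ under relative smoothness, but that condition alone does not permit acceleration [12]. Hanzely *et al.* [13] obtain rate $t^{-2}$ under an additional condition or certify it after the run. For least squares with non-negative data, Diakonikolas *et al.* [14] reach relative error $\varepsilon$ with $\widetilde O(\mathrm{nnz}(A)/\sqrt\varepsilon)$ operations, independently of conditioning. Their method is randomized and updates one coordinate at a time.

### C. WIDTH-INDEPENDENT METHODS

Luby and Nisan [15] and Young [16] showed that non-negativity removes the dependence on the matrix in packing and covering programs. Allen-Zhu and Orecchia [17] obtained $\widetilde O(\mathrm{nnz}(A)/\varepsilon)$ sequential work for packing. Recently, Diakonikolas and Kornowski [18] improved the dependence of parallel packing and covering solvers from $1/\varepsilon^2$ to $1/\varepsilon$.

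The closest results to ours are [14] and [18], each of which treats one kind of loss. We know of no earlier accelerated bound of this type that covers all convex losses, or whose error depends only on the ray through the solution.

Several of our ingredients have earlier sources. The outer iteration has the form of the accelerated entropic scheme of Auslender and Teboulle [19]. Raising coordinates monotonically comes from [15], [16]. Pricing a resource ahead of its cost comes from online allocation [20], [21]. Charging for increases of a preconditioner is standard in adaptive methods [22], and entropy weights that vary during the run appear in [23], [24].

## III. ANCHORED MULTIPLICATIVE UPDATE

Let $A\ge0$ have row sums $c_i>0$, and let each $\phi_i:(0,\infty)\to\mathbb R$ be convex. Fix a box $\mathcal B=[\epsilon,U]^r$ with $0<\epsilon<U$. Let $G_i$ be the Lipschitz constant of $\phi_i$ on $[\epsilon c_i/2,\,2Uc_i]$, and put
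$$\Gamma=U\sum_i c_iG_i .$$
For $0<\delta\le1/2$ and an integer $L\ge\max\{10,\ln(U/\epsilon)\}$, set
$$N=\Big\lceil\frac{5L}{\delta}\Big\rceil+1,\qquad \eta=\frac1{2N},\qquad \lambda=\frac{\eta}{200L},\qquad \tau=\frac{\lambda}{36L}.\tag{4}$$
We write $x_+=\max\{x,0\}$ and $K(x,x')=x\ln(x/x')-x+x'$. Operations on vectors are entrywise. We omit the index $i$ when discussing one row.

### A. RADIAL SMOOTHING

Take the grid points $b_n=(1+\delta/3)^n\epsilon c/2$, $n\ge0$, that do not exceed $2Uc$. Let $\hat\phi$ interpolate $\phi$ linearly between them, and extend its two end pieces linearly. Then $\hat\phi$ is an affine function plus $\sum_n\gamma_n(s-b_n)_+$, where $\gamma_n\ge0$ and $\sum_n\gamma_n\le2G$. Define
$$\chi(s)=\frac{s}{2N-1}\sum_n\gamma_n\min\Big\{\Big(\frac s{b_n}\Big)^{N-1},\Big(\frac{b_n}s\Big)^{N}\Big\},\qquad f=\hat\phi+\chi.\tag{5}$$
Lemma 1 will show that the added error $\chi$ is proportional to $s^2f''(s)$, and that $f''$ varies slowly at relative scale $1/N$.

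### B. ANCHORS AND PRICES

AMU maintains an iterate $h\in\mathcal B$ and a direction $z\in\mathcal B$. Each row has a fitted value $s=(Ah)_i$ and an anchor $a$ with $|s-a|\le\lambda a$. Its weight in the preconditioner is
$$\omega=16\tau\lambda\,af''(a).\tag{6}$$

An iteration computes a new direction $w$ and moves to $(1-\tau)h+\tau w$. If $x=(Aw)_i$, the new fitted value is
$$\pi(x)=(1-\tau)s+\tau x .$$
The old direction supplies the prediction $\bar x=(Az)_i$. Put
$$\bar a=(1+4\lambda)a,\qquad \xi=\min\{2\pi(\bar x)-a,\ \bar a\},\qquad \psi(\alpha)=\min\{1,\alpha^L\}.$$
The *price* of the row is the non-decreasing function
$$q(x)=\tau f'(\xi)+\frac\tau2\int_{\bar a}^\infty f''(b)\Big[\mathbf 1\{\pi(x)>b\}+\psi\Big(\frac{x}{9Lb}\Big)\Big]db.\tag{7}$$
The first term is the slope at the doubled displacement, capped at $\bar a$. The integral charges for curvature beyond $\bar a$. Half of this charge is made on arrival, and half is phased in beforehand.

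### C. MULTIPLICATIVE UPDATE RULE

Algorithm 1 raises every coordinate until it meets its multiplicative update at the current prices. If $\mu_k=0$, we read $\exp(-g_k/\mu_k)$ as $\infty$ when $g_k<0$ and as $0$ otherwise.

**Algorithm 1** Ascending Update

Input: non-decreasing functions $q_1,\dots,q_m$, a vector $\mu\ge0$, and $z\in\mathcal B$.

1. Set $w=\epsilon\mathbf 1$.
2. Repeat $L(L+1)$ times:
   - $g\leftarrow A^Tq(Aw)$;
   - $w\leftarrow\max\big\{w,\ \min\{(1+1/L)w,\ U,\ z\circ\exp(-g/\mu)\}\big\}$.
3. Return $w$.

**Algorithm 2** AMU

1. Set $h=z=\epsilon\mathbf 1$ and $a=s=Ah$.
2. Repeat $T=\lceil L/\tau\rceil$ times:
   - form $\omega$ by (6), $\mu=A^T\omega$, and $q$ by (7);
   - compute $w$ by Algorithm 1;
   - set $h\leftarrow(1-\tau)h+\tau w$, $z\leftarrow w$, and $s\leftarrow Ah$;
   - for every row with $|s_i-a_i|>\lambda a_i$, set $a_i\leftarrow s_i$.
3. Return $h$.

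### D. CONVERGENCE PROOF

The proof rests on three lemmas, which are proved in Appendices A to C. The first describes the smoothing.

**Lemma 1:** The function $f$ is convex and twice continuously differentiable on $(0,\infty)$. Moreover:

(a) $s^2f''(s)=N(N-1)\chi(s)$, $\ 0\le\chi(s)\le2Gs/(2N-1)$, and $\int_0^\infty bf''(b)\,db\le4GUc$.

(b) $bf''(b)\le e^{N|\ln(b/a)|}af''(a)$ for all $a,b>0$. If $|b-a|\le\eta a$, then
$$\tfrac12f''(a)\le f''(b)\le2f''(a),\qquad \chi(b)\ge2f''(a)(\eta a)^2 .$$

(c) For $y\in[\epsilon c,Uc]$, we have $\phi(y)\le f(y)$ and
$$f(y)+\chi(y)\le\tfrac12\phi((1+\delta)y)+\tfrac12\phi((1-\delta)y)+GUc\,e^{-L}.$$

The second lemma shows that Algorithm 1 satisfies an inequality like that of an exact proximal step. Define
$$R_i(x)=\int_0^xq_i\Big(\frac{x'}{1+1/L}\Big)dx'.\tag{8}$$

**Lemma 2:** Algorithm 1 returns $w\in\mathcal B$. For every $u\in\mathcal B$, with $x=Aw$ and $y=Au$,
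$$\sum_i\big[R_i(x_i)-q_i(x_i)y_i\big]\le\sum_k\mu_k\big[K(u_k,z_k)-K(u_k,w_k)-K(w_k,z_k)\big].$$

The third lemma shows that each row pays for its own changes of weight. The energy of a row is
$$\Psi(s,a)=\tfrac12f(a)+\tfrac12f(2s-a)\ \ge\ f(s).$$

**Lemma 3:** Suppose $|s-a|\le\lambda a$, and let $x,\bar x,y>0$. Let $s^+=\pi(x)$, let $a^+$ and $\omega^+$ be the resulting anchor and weight, and put $\Delta=\big(\omega^+/(1-\tau)-\omega\big)_+$. Then
$$\begin{aligned}\Psi(s^+,a^+)+\Delta(Ly+x)\le{}&(1-\tau)\Psi(s,a)+\tau\big[f(y)+\chi(y)+2GUc\,e^{-L}\big]\\&+R(x)-q(x)y+\omega K(x,\bar x).\end{aligned}$$

We can now prove the main result.

**Theorem 1:** Let $A\ge0$ have no zero row, and let the losses $\phi_i:(0,\infty)\to\mathbb R$ be convex. Let $0<\delta\le1/2$, and let $L\ge\max\{10,\ln(U/\epsilon)\}$ be an integer. AMU uses $O(L^6/\delta)$ products with $A$ and $A^T$ and returns $h\in\mathcal B$ with
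$$F(h)\le\min_{u\in\mathcal B}F_\delta(u)+5\Gamma e^{-L}.\tag{9}$$
The implied constant is absolute. The last term is at most $\zeta$ once $L\ge\ln(5\Gamma/\zeta)$.

*Proof:* Fix $u\in\mathcal B$ and put $y=Au$. Define
$$\widetilde F=\sum_i\big[f_i(y_i)+\chi_i(y_i)\big],\qquad E=\sum_i\Psi_i(s_i,a_i)+\frac1{1-\tau}\sum_k\mu_kK(u_k,z_k).$$
Consider one iteration, and mark the new values by $+$. Since $\ln(U/\epsilon)\le L$, we have $0\le K(u_k,w_k)\le Lu_k+w_k$. Hence
$$\sum_k\Big(\frac{\mu_k^+}{1-\tau}-\mu_k\Big)K(u_k,w_k)\le\sum_i\Delta_i(Ly_i+x_i).\tag{10}$$
The log-sum inequality gives $K(x_i,\bar x_i)\le\sum_kA_{ik}K(w_k,z_k)$, so
$$\sum_i\omega_iK(x_i,\bar x_i)\le\sum_k\mu_kK(w_k,z_k).\tag{11}$$
Sum Lemma 3 over the rows, and apply (10), Lemma 2 and (11). The terms $K(u_k,w_k)$ and $K(w_k,z_k)$ cancel, leaving
$$E^+\le(1-\tau)E+\tau\big(\widetilde F+2\Gamma e^{-L}\big).\tag{12}$$

Initially $\Psi_i=f_i(s_i)$. Since $\hat\phi_i$ is $G_i$-Lipschitz and $N\ge101$, Lemma 1(a) gives $\sum_if_i(s_i)-\widetilde F\le1.01\Gamma$. It also gives $\omega_i\le16\tau\lambda NG_i\le\tau G_i$, so $\sum_k\mu_kK(u_k,z_k)\le\tau(L+1)\Gamma$. Thus $E-\widetilde F\le2\Gamma$ at the start.

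Because $(1-\tau)^T\le e^{-L}$, iterating (12) yields $E\le\widetilde F+4\Gamma e^{-L}$ at the end. By Lemma 1(c), $F(h)\le E$ and $\widetilde F\le F_\delta(u)+\Gamma e^{-L}$. This proves (9).

There are $T=O(L^4/\delta)$ iterations, each with $O(L^2)$ products. ∎

### E. COMPUTATIONAL COMPLEXITY ANALYSIS

We count exact real operations, including exponentials, logarithms and rounding. Each loss is accessed only through its values at $O(L/\delta)$ grid points. On each grid cell, $f''$ is a linear combination of $s^{N-2}$ and $s^{-N-1}$, whose coefficients are running sums over the grid.

With $b_*=\max\{\bar a,x/(9L)\}$, the integral in (7) equals
$$\big(f'(\pi(x))-f'(\bar a)\big)_++f'(b_*)-f'(\bar a)+\Big(\frac x{9L}\Big)^L\int_{b_*}^\infty b^{-L}f''(b)\,db .$$
After the last integral is tabulated at the grid points, each price costs $O(1)$ operations. The total cost is $O((\mathrm{nnz}(A)+r)L^6/\delta)$.

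In NMF with $n$ examples, all columns are processed together. One product then costs $O(mnr)$, as does one iteration of MUR.

## IV. RATES AND COMPARISONS

In this section, we evaluate (9) for several models and compare it with what other methods can achieve. The proofs are in Appendices D to F.

### A. ROBUST SEMI-SUPERVISED NMF

The objective of RSS-NMF [1] is
$$\sum_{ij}\rho\big((V-WH)_{ij}\big)+\tfrac12\|\Lambda H^l-Y^l\|_F^2 .$$
Here $H^l$ holds the labeled columns, $Y^l$ holds their class indicators, and $\Lambda\ge0$ is diagonal. A labeled column $v=V_{\cdot j}\ge0$ gives the subproblem
$$F(h)=\sum_{i=1}^m\rho\big(v_i-(Wh)_i\big)+\tfrac12\|\Lambda h-Y^l_{\cdot j}\|_2^2.\tag{13}$$
Unlabeled columns and rows of $W$ give the same problem without the last term.

**Corollary 1:** Let $u$ minimize (13) over $h\ge0$, let $y=Wu$, and let $0<\delta,\zeta\le1/2$. With $L=O(\log(mr(1+\|v\|_1)/\zeta))$, AMU finds $h\ge0$ using $O(L^6/\delta)$ products such that
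$$F(h)-F(u)\le\sum_i\min\bigg\{\delta y_i,\ \frac{\delta^2y_i^2}{2\big(1+(|v_i-y_i|-\delta y_i)_+^2\big)^{3/2}}\bigg\}+\frac{\delta^2}2\|\Lambda u\|_2^2+\zeta.$$

The conditioning of $W$ does not appear. For a given fitted value, the contribution of an outlier decays like the inverse cube of its residual.

### B. DIVERGENCES, NON-SMOOTH LOSSES AND CONSTRAINTS

The $\beta$-divergence from $v_i\ge0$ has derivative $\phi_i'(s)=s^{\beta-1}-v_is^{\beta-2}$, and it is convex for $1\le\beta\le2$.

**Corollary 2:** For the $\beta$-divergence with $1\le\beta\le2$, $v\ne0$ and $0<\delta\le1/2$, AMU finds $h$ using $O(\delta^{-1}\log^6(r/\delta))$ products such that
$$F(h)-\min_{u\ge0}F(u)\le4\delta^2\|v\|_\beta^\beta .$$

A non-smooth loss pays only for the kinks near the optimal fit. Noise makes such kinks rare.

**Corollary 3:** Let $\phi_i(s)=\rho_0(s-v_i)$, where $\rho_0$ is convex and $1$-Lipschitz, for example $\rho_0(x)=|x|$. Let $A$ be fixed, and let the $v_i$ be independent with densities at most $1/\sigma$. If $\mathcal B_S=\{u\in\mathcal B:Au\le S\mathbf 1\}$ is non-empty, then the output of AMU satisfies
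$$\mathbb E\Big[F(h)-\min_{u\in\mathcal B_S}F(u)\Big]\le\frac{4m\delta^2S^2}\sigma+\delta Sr\big(1+\ln(2m+1)\big)+5\Gamma e^{-L}.$$

The observations need no moments, and AMU does not need to know $\sigma$ or $S$.

Since Lipschitz constants enter only through $L$, prior knowledge can also be imposed by constraints. Packing and covering constraints may be mixed.

**Corollary 4:** Let each row of a matrix $B\ge0$ impose either $(Bh)_j\le1$ or $(Bh)_j\ge1$, and suppose that some point of $\mathcal B$ is feasible. For $\zeta>0$, put $M=(2\Gamma+\zeta)/\delta$, and assume in addition that
$$L\ge\ln\Big(5\big(\Gamma+MU\textstyle\sum_{jk}B_{jk}\big)/\zeta\Big).$$
Using $O(L^6/\delta)$ products with $A$, $B$ and their transposes, AMU finds $h$ that violates each constraint by at most $2\delta$ and satisfies $F(h)\le F_\delta(u)+\zeta$ for every feasible $u\in\mathcal B$.

### C. OPTIMALITY OF THE RADIAL AVERAGE

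An *entrywise method* keeps one list of vectors indexed by rows and another indexed by columns. Each list starts with the all-ones vector. The method has two operations:

1. It may multiply a stored vector by $A$ or $A^T$, at unit cost.
2. It may apply one function, entry by entry, to several vectors of the same list, at no cost.

The function may be chosen with full knowledge of the instance, so inner products and line searches are free. The output is a stored non-negative vector indexed by columns. When all rows have the same loss, this class contains AMU. It also contains MUR, FGD and accelerated projected gradient methods started from a constant vector.

**Theorem 2:** Let $\phi$ be convex on $[0,\infty)$, finite on $(0,\infty)$, and minimized at $1$. For every $t\ge1$ there is a non-negative square matrix $A$ of order $2t+2$ with the following property. If all losses equal $\phi$, then every entrywise method with at most $t$ products returns $h$ with
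$$F(h)-F^*\ge2\Big(\min_{u\in[1/5,1]^r}F_\delta(u)-F^*\Big),\qquad\delta=\frac1{34(t+1)},$$
where $F^*=\min_{u\ge0}F(u)$.

Any other positive minimizer reduces to this case by scaling. When the minimizer is unique, the right side is positive. For entrywise methods, Theorem 1 with a sufficiently small additive term can therefore be improved only in the factor $O(L^6)$.

### D. CONVERGENCE OF AMU VERSUS MUR AND FGD

Consider an unlabeled column, and put
$$s=Wh,\qquad M_i=\big(1+(v_i-s_i)^2\big)^{-1/2},\qquad P=W^T(M\circ s),\qquad Q=W^T(M\circ v).$$
With the two safeguarding constants of [1] set to zero, both of its methods take the form
$$h\leftarrow h\circ(1-\alpha+\alpha Q/P).\tag{14}$$
MUR uses $\alpha=1$. FGD chooses $\alpha\ge0$ by a line search that keeps $h$ positive.

**Theorem 3:** For every $t\ge1$ there is a matrix $W\in[0,1]^{3\times4}$ with the following property for $v=(1,0,1)^T$. Starting from $h=\frac12\mathbf 1$, the objective after $t$ steps of (14) exceeds its minimum by at least $1/(54t)$. This holds for MUR and for every choice of steps $\alpha\ge0$ that keeps $h$ positive.

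On these instances, Corollary 1 gives error $O(t^{-2}\log^{12}t)$ as $t\to\infty$.

## V. CONCLUSION

We have shown that non-negative regression can be accelerated for arbitrary convex losses. Up to logarithmic factors, the error after $t$ products is bounded by a second difference of the objective, at scale $1/t$, along the ray through the solution. Entrywise methods cannot in general improve this scale, and positivity-preserving line searches along the multiplicative direction do not attain it. It remains open to reduce the factor $L^6$ to a practical size, and to prove Theorem 2 for unrestricted matrix-vector algorithms.

## APPENDIX A
## PROOF OF LEMMA 1

(a) The $n$-th term of $\chi$ is a multiple of $s^N$ to the left of $b_n$ and a multiple of $s^{1-N}$ to the right. At $b_n$ its derivative falls from $\gamma_nN/(2N-1)$ to $\gamma_n(1-N)/(2N-1)$. This cancels the jump $\gamma_n$ of $\hat\phi'$.

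Both powers satisfy $s^2g''=N(N-1)g$. Hence $s^2f''=N(N-1)\chi$, which is continuous and non-negative. The bound on $\chi$ follows from $\sum_n\gamma_n\le2G$. Finally,
$$\int_0^\infty bf''(b)\,db=\frac{N(N-1)}{2N-1}\sum_n\gamma_nb_n\Big(\frac1N+\frac1{N-1}\Big)=\sum_n\gamma_nb_n\le4GUc .$$

(b) The logarithm of each minimum in (5) is $N$-Lipschitz in $\ln s$. This gives the first claim. If $|b-a|\le\eta a$, then $|\ln(b/a)|\le1/(2N-1)$. So $f''$ and $\chi$ each change between $a$ and $b$ by a factor of at most $e^{(N+1)/(2N-1)}<2$. Also $\chi(a)\ge a^2f''(a)/N^2=4f''(a)(\eta a)^2$.

(c) The grid spans an interval containing $[\frac34\epsilon c,\frac54Uc]$, and $\phi\le\hat\phi\le f$ on it. Put
$$J=\tfrac12\hat\phi((1+\delta/2)y)+\tfrac12\hat\phi((1-\delta/2)y).$$
This is an average of values of $\phi$ at grid points in $[(1-\delta)y,(1+\delta)y]$, with barycenter $y$. Bounding $\phi$ by its chord gives $J\le\frac12\phi((1+\delta)y)+\frac12\phi((1-\delta)y)$. On the other hand,
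$$J-\hat\phi(y)=\frac12\sum_n\gamma_n\Big(\frac{\delta y}2-|b_n-y|\Big)_+ .$$

If $|b_n-y|\le\delta y/4$, the $n$-th term contributes at least $\gamma_n\delta y/8$ here. It contributes at most $2\gamma_ny/(2N-1)\le\gamma_n\delta y/8$ to $2\chi(y)$.

The other grid points satisfy $|\ln(b_n/y)|\ge\delta/5$. Their total contribution to $2\chi(y)$ is at most
$$\frac{4Gy}{2N-1}e^{-(N-1)\delta/5}\le GUc\,e^{-L}.$$
Thus $f(y)+\chi(y)=\hat\phi(y)+2\chi(y)\le J+GUc\,e^{-L}$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

Let $w^0\le\dots\le w^J=w$ be the iterates, where $J=L(L+1)$. They lie in $\mathcal B$. Put
$$x^j=Aw^j,\qquad g^j=A^Tq(x^j),\qquad \hat w^j=\min\{U,\ z\circ\exp(-g^j/\mu)\}.$$
Since $A\ge0$, the vectors $g^j$ are non-decreasing in $j$, and the targets $\hat w^j$ are non-increasing. Let
$$\theta_k=\mu_k\ln(z_k/w_k),\qquad \tilde\theta=\min\{\theta,g^J\}.$$
We need two facts. Both hold also for $\mu_k=0$ under our convention.

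First, *if coordinate $k$ rises in round $j$, then $g_k^j\le\tilde\theta_k$.* Its last rise occurs in some round $j'\ge j$, so $w_k\le\hat w_k^{j'}\le\hat w_k^j$. This gives $g^j_k\le\theta_k$, and we also have $g_k^j\le g_k^J$.

Second, *if $\tilde\theta_k<\theta_k$, then $w_k=U$.* Since $(1+1/L)^J>e^L\ge U/\epsilon$, some round has $w_k^{j+1}<(1+1/L)w_k^j$. Then $w_k\ge w_k^{j+1}\ge\hat w_k^j\ge\hat w_k^J$. If $g_k^J<\theta_k$, then $z_k\exp(-g_k^J/\mu_k)>w_k$, which forces $w_k=U$.

For $u\in\mathcal B$, these facts give
$$\sum_{j<J}\langle g^j,w^{j+1}-w^j\rangle\le\langle\tilde\theta,w-u\rangle+\langle\tilde\theta,u-w^0\rangle\le\langle\theta,w-u\rangle+\langle g^J,u-w^0\rangle .$$
In terms of the rows, this reads
$$\sum_i\Big[q_i(x_i)x_i^0+\sum_{j<J}q_i(x_i^j)(x_i^{j+1}-x_i^j)-q_i(x_i)y_i\Big]\le\langle\theta,w-u\rangle .$$
Because $q_i$ is non-decreasing and $x_i^{j+1}\le(1+1/L)x_i^j$, the first two terms in the bracket sum to at least $R_i(x_i)$. The lemma now follows from the identity
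$$(w_k-u_k)\ln(z_k/w_k)=K(u_k,z_k)-K(u_k,w_k)-K(w_k,z_k).\qquad∎$$

## APPENDIX C
## PROOF OF LEMMA 3

Write $d=\lambda a$, $D=\eta a$ and $\kappa=f''(a)$, and define $d^+,D^+,\kappa^+$ in the same way at $a^+$. Then
$$\omega=16\tau\kappa d,\qquad D=200Ld\ge2000d,\qquad \pi(0)\ge a-2d .$$
By Lemma 1(b), $\kappa/2\le f''\le2\kappa$ on $[a-D,a+D]$. Split $f=f_0+f_1$, where
$$f_1(s')=\int_{\bar a}^\infty f''(b)(s'-b)_+\,db .$$
The convex function $f_0$ equals $f$ up to $\bar a=a+4d$ and is affine afterwards. For $s'\ge a-2d$, put
$$\Phi(s')=\tfrac12f_0(a)+\tfrac12f_0(2s'-a).$$
Note that $\Phi(s')=\Psi(s',a)$ whenever $|s'-a|\le d$.

**Step 1: curvature near the anchor.** The function $x\mapsto\Phi(\pi(x))$ is continuously differentiable. Its second derivative vanishes when $\pi(x)>a+2d$. When $\pi(x)<a+2d$, we have $\tau x\le4d$, and the second derivative is
$$2\tau^2f''(2\pi(x)-a)\le4\tau^2\kappa\le\omega/x .$$
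Let $\ell$ be the tangent of $\Phi$ at $\pi(\bar x)$. Its slope is $p=f'(\xi)$. Taylor's formula gives
$$\Phi(s^+)\le\ell(s^+)+\omega K(x,\bar x)=(1-\tau)\ell(s)+\tau\ell(y)+\tau p(x-y)+\omega K(x,\bar x).$$
Convexity gives $\ell(s)\le\Psi(s,a)$. Since $\ell$ is also the tangent at $(a+\xi)/2$,
$$\ell(y)=f(\xi)+p(y-\xi)+\tfrac12\big[f(a)-f(\xi)-p(a-\xi)\big].$$
As $|\xi-a|\le4d$, the last term is at most $8\kappa d^2$. The first two terms sum to at most $f_0(y)-S_-$, where
$$S_-=\int_0^\xi f''(b)(b-y)_+\,db .$$
Therefore
$$\Phi(s^+)\le(1-\tau)\Psi(s,a)+\tau f_0(y)+\tau p(x-y)+\omega K(x,\bar x)+8\tau\kappa d^2-\tau S_-.\tag{15}$$

**Step 2: curvature beyond $\bar a$.** For $b\ge\bar a$, define $x_b$ by $\pi(x_b)=b$. Since $s\le(1+\lambda)a$, we have $\tau x_b\ge b-s\ge2\lambda b$. By (4),
$$x_b\ge72Lb.\tag{16}$$
Let
$$q_b(x)=\frac\tau2\Big[\mathbf 1\{x>x_b\}+\psi\Big(\frac x{9Lb}\Big)\Big],$$
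and define $R_b$ from $q_b$ as in (8). Note that $(s^+-b)_+=\tau(x-x_b)_+$. We bound the surplus
$$X_b=R_b(x)-bq_b(x)-(s^+-b)_+$$
in three ranges, using $1+1/L\le1.1$.

(i) If $x>x_b$, then $R_b(x)\ge\frac\tau2(2x-1.1x_b-9.9Lb)$. By (16),
$$X_b\ge\tfrac\tau2(0.9x_b-9.9Lb-2b)\ge0 .$$

(ii) If $x\le x_b$, we use $\psi(\alpha\alpha')\ge\alpha^L\psi(\alpha')$ for $0\le\alpha\le1$, together with $(L+1)(1+1/L)^L\le3L$. These give
$$X_b\ge\frac\tau2\,\psi\Big(\frac x{9Lb}\Big)\Big(\frac x{3L}-b\Big)\ge-\frac\tau2\,b\,3^{-L}.$$
The last inequality holds because the middle expression is negative only if $x<3Lb$.

(iii) If $36Lb\le x\le x_b$, then
$$X_b\ge\tfrac\tau2(x-9.9Lb-b)\ge\tau x/4 .$$

Now write
$$(s^+-b)_+=R_b(x)-q_b(x)y+q_b(x)(y-b)-X_b .$$
We always have $0\le q_b(x)\le\tau$, and $q_b(x)\le\tau/2$ when $b\ge s^+$. Integrate against $f''(b)\,db$ over $b\ge\bar a$. By (i), (ii) and Lemma 1(a),
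$$f_1(s^+)\le R(x)-q(x)y-\tau p(x-y)+\tau f_1(y)-\tau S_+-X+2\tau GUc\,e^{-L},\tag{17}$$
where
$$S_+=\frac12\int_{\max\{\bar a,s^+\}}^\infty f''(b)(y-b)_+\,db,\qquad X=\int_{\bar a}^\infty f''(b)(X_b)_+\,db .$$

**Step 3: energy released by the anchor.** Put
$$Z=\Phi(s^+)+f_1(s^+)-\Psi(s^+,a^+).$$
If the anchor stays, then $Z=0$. If it moves, then $|s^+-a|>d$ and $Z=\Phi(s^+)-f_0(s^+)$.

The derivative of $\Phi-f_0$ at $s'$ is $f_0'(2s'-a)-f_0'(s')$. Hence $\Phi-f_0$ does not decrease as $s'$ moves away from $a$. At $s'=a\pm d$ it is at least $\kappa d^2/4$, because $f''\ge\kappa/2$ on $[a-2d,a+2d]$. Thus
$$Z\ge\kappa d^2/4\quad\text{whenever the anchor moves.}\tag{18}$$
After adding (15) and (17), it remains to prove
$$8\tau\kappa d^2+\Delta(Ly+x)\le Z+X+\tau\big(S_-+S_++\chi(y)\big).\tag{19}$$

**Step 4: large values of $y$.** In every case,
$$\Delta\le17\tau\kappa^+d^+,\qquad\text{and so}\qquad L\Delta\le\tau\kappa^+D^+/8 .$$
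Since $a^+\ge a-2d$ and $s^+\le a^++d^+$, we have $\max\{\bar a,s^+\}\le a^++D^+/2$. For $y\ge a^++D^+$, restrict the integral $S_+$ to $[a^++D^+/2,\ a^++D^+]$. This gives
$$S_+\ge\frac{\kappa^+D^+}8(y-a^+-D^+)+\frac{\kappa^+(D^+)^2}{32}.$$
Consequently, for all $y>0$,
$$\tau S_+\ge L\Delta(y-2a^+)_++\tau S_0,\qquad S_0=\frac{\kappa^+(D^+)^2}{32}\,\mathbf 1\{y\ge a^++D^+\}.$$
So (19) follows from
$$8\tau\kappa d^2+\Delta(2La^++x)\le Z+X+\tau\big(S_-+S_0+\chi(y)\big).\tag{20}$$

**Step 5: proof of (20).** All terms on the right are non-negative. If $s^+\le\bar a$, then $\tau x\le6d$ and $2\tau La^+\le d$, so
$$2La^++x\le7d/\tau.\tag{21}$$

*Case 1: the anchor stays.* Here $\Delta=\tau\omega/(1-\tau)\le17\tau^2\kappa d$. By (21), the left side of (20) is at most $127\tau\kappa d^2\le\tau\kappa D^2/32$. One term on the right covers this amount:

- if $y\ge a+D$, then $S_0=\kappa D^2/32$;
- if $|y-a|\le D$, then $\chi(y)\ge2\kappa D^2$ by Lemma 1(b);
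- if $y\le a-D$, then integration over $[a-D,\ a-D/2]$ gives $S_-\ge\kappa D^2/16$.

*Case 2: the anchor moves and $s^+\le\bar a$.* Here $|\ln(a^+/a)|\le4\lambda$ and $4N\lambda\le1/1000$. Lemma 1(b) and $\tau<10^{-6}$ give $\Delta\le\omega/900$. By (21), the left side of (20) is at most $(8\tau+112/900)\kappa d^2$. By (18), this is at most $Z$.

*Case 3: $s^+>\bar a$.* The anchor moves, so $8\tau\kappa d^2\le Z$ and $a^+=s^+$. By (16), $x=x_{a^+}\ge72La^+$. Hence (iii) applies to every $b\in[a^+,a^++D^+]$, and
$$X\ge\frac{\tau\kappa^+D^+x}8\ge34\tau\kappa^+d^+x\ge\Delta(2La^++x).$$

This proves (20) and the lemma. ∎

## APPENDIX D
## PROOFS OF COROLLARIES 1 TO 4

Zero rows and columns can be discarded. Rescaling a column only rescales the corresponding variable. Suppose that the slopes of $\phi_i$ on $(0,2Uc_i]$ are bounded above by $G_i^+$. Then, for $0\le u\le(U-\epsilon)\mathbf 1$,
$$F_\delta(u+\epsilon\mathbf 1)\le F_\delta(u)+\epsilon\sum_ic_iG_i^+.\tag{22}$$
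This lets us compare with vectors that have zero entries.

*Proof of Corollary 1:* Stack $W$ on $\Lambda$, and scale each column to have largest entry $1$. Call the result $A$, and rescale $u$ accordingly. We have $F(u)\le F(0)\le\|v\|_1+1/2$ and $\rho(x)\ge|x|-1$. Hence every entry of $Au$, and therefore of $u$, is at most $2\|v\|_1+2$.

Take $U=2\|v\|_1+3$. There are at most $m+r$ rows, with $c_i\le r$ and $G_i,G_i^+\le2Ur$. Choose $\epsilon=\zeta/(4Ur^2(m+r))$ and the smallest admissible $L\ge\ln(10\Gamma/\zeta)$. Theorem 1 and (22) give $F(h)\le F_\delta(u)+\zeta$. The stated bound follows row by row from $|\rho'|\le1$, $\rho''(x)=(1+x^2)^{-3/2}$ and (3). ∎

*Proof of Corollary 2:* By homogeneity, assume that $v$ and all columns of $A$ have unit $\beta$-norm. Let $u$ be a minimizer and $y=Au$. With sums over the rows where $y_i>0$, optimality along the ray gives
$$C:=\sum_iy_i^\beta=\sum_iv_iy_i^{\beta-1}.$$
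Hölder's inequality yields $C\le1$, and so $u\le\mathbf 1$. For $\alpha\ge1/2$,
$$\frac{d^2}{d\alpha^2}F(\alpha u)=C\big[(\beta-1)\alpha^{\beta-2}+(2-\beta)\alpha^{\beta-3}\big]\le4 .$$
Thus $F_\delta(u)-F(u)\le2\delta^2$.

Take $U=2$, $\epsilon=\delta^2/(4r^2)$ and $G_i^+=(4c_i)^{\beta-1}$. Since $\|c\|_\beta\le r$, the extra term in (22) is at most $\delta^2$. Also $G_i\le G_i^++v_i(\epsilon c_i/2)^{\beta-2}$, so $\Gamma\le8r^2+4r/\epsilon$. Hence some $L=O(\log(r/\delta))$ makes $5\Gamma e^{-L}\le\delta^2$. ∎

*Proof of Corollary 3:* The second derivative of $\rho_0$ is a measure $\nu$ of mass at most $2$. For $u\in\mathcal B_S$ and $y=Au$,
$$F_\delta(u)-F(u)=\frac12\int\sum_i\big(\delta y_i-|y_i-v_i-b|\big)_+\,d\nu(b)\le\frac{\delta S}2\int n_b\,d\nu(b).$$
Here $n_b$ is the largest number of the slabs $\{u'\in\mathbb R^r:|(Au')_i-v_i-b|\le\delta S\}$ that share a point.

A minimal face of such an intersection is an affine space defined by equations $(Au')_i=v_i+b\pm\delta S$ for $i\in I$, where the rows in $I$ are linearly independent. There are at most $(2m+1)^r$ choices of $I$ and the signs.

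Fix one choice. The least-norm solution of its equations depends only on $(v_i)_{i\in I}$. Given these values, the other slabs contain that solution independently, each with probability at most $2\delta S/\sigma$. The number $n$ that do so satisfies $\mathbb Ee^{n}\le\exp(4m\delta S/\sigma)$. Summing over the choices and applying Jensen's inequality gives
$$\mathbb En_b\le r+r\ln(2m+1)+4m\delta S/\sigma .$$
Integrate over $\nu$ and apply Theorem 1. ∎

*Proof of Corollary 4:* Append the non-zero rows of $B$ to $A$. Give an upper constraint the loss $M(s-1-\delta)_+$ and a lower constraint the loss $M(1-\delta-s)_+$. These losses vanish at $(1\pm\delta)u$ when $u$ is feasible. By Theorem 1, $F(h)$ plus the total penalty is at most $F_\delta(u)+\zeta$. Since $F_\delta(u)-F(h)\le2\Gamma$, each penalty is at most $2\Gamma+\zeta=M\delta$. ∎

## APPENDIX E
## PROOF OF THEOREM 2

We use the classical chain construction [25] with alternating signs. Let $n=2t+2$, and define
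$$(Ah)_1=\tfrac43h_1,\qquad (Ah)_i=h_{i-1}+h_i\quad(2\le i\le n).$$
The vector $u^*=(\frac34,\frac14,\frac34,\frac14,\dots)$ satisfies $Au^*=\mathbf 1$. Subtract a constant so that $\phi(1)=0$ and $F^*=0$.

By induction, after $j$ products every stored vector is constant on the indices $j+1,\dots,n-j$. So the output has $h_{t+1}=h_{t+2}$, and one of these entries differs from the corresponding entry of $u^*$ by at least $1/4$.

Let $g=Ah-\mathbf 1=A(h-u^*)$. Forward substitution gives $\|h-u^*\|_\infty\le\|g\|_1$. Therefore either the positive parts or the negative parts of $g$ sum to at least $1/8$. By Jensen's inequality and the monotonicity of $\phi$ on each side of $1$,
$$F(h)\ge n\min\Big\{\phi\Big(1+\frac1{8n}\Big),\ \phi\Big(1-\frac1{8n}\Big)\Big\}.$$
For $\delta=1/(17n)$, both vectors $u^*/(1\mp\delta)$ lie in $[1/5,1]^n$, and
$$F_\delta\Big(\frac{u^*}{1\mp\delta}\Big)=\frac n2\,\phi\Big(\frac{1\pm\delta}{1\mp\delta}\Big)\le\frac n2\,\phi\Big(1\pm\frac1{8n}\Big).$$
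The two displays prove the theorem. ∎

## APPENDIX F
## PROOF OF THEOREM 3

Let $\theta=1/(3t)$ and
$$W=\begin{pmatrix}1&1&0&0\\\theta&0&1&1\\0&0&1&0\end{pmatrix}.$$
By convexity of $\rho$, every $h\ge0$ satisfies
$$F(h)\ge2\rho\Big(\frac{1+\theta h_1+h_4}2\Big)\ge2\rho(1/2)+\frac{\theta h_1}{\sqrt5}.\tag{23}$$
The minimum $2\rho(1/2)$ is attained at $(0,1,\frac12,0)$.

Since $Q_4=0$, any step that keeps $h$ positive has $\alpha<1$. So $\alpha\in[0,1]$ for all the methods considered. Moreover,
$$Q_1=Q_2=M_1,\qquad P_2=M_1s_1,\qquad P_2\le P_1\le P_2+\theta .$$

Suppose that $s_1=h_1+h_2\in[1/2,1]$, as it is initially. Then $P_2>1/3$, so $P_1\le(1+1/t)P_2$. A step with $\alpha=1$ changes $s_1$ to $(h_1P_2/P_1+h_2)/s_1\in[1/2,1]$. Hence every step with $\alpha\in[0,1]$ keeps $s_1$ in this interval.

Each step multiplies $h_2/h_1$ by at most $P_1/P_2\le1+1/t$. After $t$ steps, $h_2\le eh_1$, and so $h_1\ge1/(2+2e)>1/8$. By (23), the error is at least $1/(24\sqrt5\,t)\ge1/(54t)$. ∎
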